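# SPATIAL ADAPTATION FROM FEW LINEAR STATISTICS: SEQUENTIAL SEARCH FOR A LOCAL BANDWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear curve estimate evaluates one linear statistic of the data per point and cannot adapt to inhomogeneous smoothness. The variable bandwidth estimate of Lepski, Mammen and Spokoiny does adapt, using order $\log(1/\sigma)$ statistics per point at noise level $\sigma$. We determine how many are needed if they may be chosen sequentially and with randomization. The setting is periodic white noise, $L_{p'}$-loss and Besov classes $B^s_{p,q}$ with $1\le p<p'<\infty$ and $s>1/p$. For a known class with $sp>(p'-p)/2$, a bounded number gives the minimax rate. For $sp<(p'-p)/2$, order $\log\log\log(1/\sigma)$ is necessary and sufficient. In the case of equality the order is $\log\log(1/\sigma)$; here, if $q>p$, minimaxity is understood up to a logarithmic factor. Order $\log\log(1/\sigma)$ is also necessary and sufficient for ideal spatial adaptation and for adaptation to unknown $s$, both up to logarithmic factors. All upper bounds are attained by kernel estimates with local bandwidth selectors.

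*Key words and phrases.* Kernel estimate, bandwidth choice, Besov spaces, spatial adaptation, sequential linear information.

## 1. Introduction.

Estimates that are linear in the observations miss the optimal rate over classes of curves with spatially inhomogeneous smoothness [see Nemirovski (1985) and Donoho and Johnstone (1998)]. Some nonlinearity is therefore necessary. This paper asks how much.

Several remedies are known. Wavelet thresholding is nearly minimax over the Besov scale [see Donoho, Johnstone, Kerkyacharian and Picard (1995)]. Lepski, Mammen and Spokoiny (1997), cited below as LMS, compare kernel estimates over a geometric grid of bandwidths, following Lepski (1990). They obtain optimal or nearly optimal rates over Besov classes, and a pointwise oracle inequality of the kind that Donoho and Johnstone (1994) call ideal spatial adaptation. Related rules are studied by Goldenshluger and Nemirovski (1997) and Goldenshluger and Lepski (2008). Juditsky (1997) and Lepski (2015) remove logarithmic losses due to unknown smoothness.

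To produce its value at one point, the LMS estimate evaluates order $\log(1/\sigma)$ linear statistics, one for each resolution level. The same holds for thresholding with compactly supported wavelets. Iterated plug-in selectors, such as that of Brockmann, Gasser and Herrmann (1993), proceed differently: each pilot estimate determines the next. Their theory, however, requires additional smoothness.

We consider all procedures that, at each point, evaluate $N$ linear statistics one after another, with arbitrary computation and randomization in between. For a known Besov class with $p<p'$ and $s>1/p$, the three cases in Theorem 3.1 of LMS require three different orders of $N$:

$$
1,\qquad \log\log(1/\sigma),\qquad \log\log\log(1/\sigma)
$$

(see Theorems 3.1 and 3.2). Ideal spatial adaptation is possible with order $\log\log(1/\sigma)$ statistics, at the price of only a constant factor in the LMS bound. This order cannot be reduced (see Theorems 3.3 and 3.4).

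The closest work on sequential linear measurements appears to be that of Indyk, Price and Woodruff (2011) and Price and Woodruff (2013), who locate a dominant coordinate of a vector. Bandwidth selection asks instead for the *finest* significant level, which may be masked by far larger coefficients at coarser levels. Several of our tools come from other fields. Random linear combinations are used to estimate norms by Alon, Matias and Szegedy (1999). Their combination with bisection resembles the comparison protocol of Nisan (1993). For search with unreliable answers see Horstein (1963) and Feige, Raghavan, Peleg and Upfal (1994). Our lower bound removes one statistic at a time, in the spirit of round elimination [see Miltersen, Nisan, Safra and Wigderson (1998)].

Section 2 introduces the model and three selectors. The results are stated in Section 3, illustrated in Section 4 and proved in Section 5.

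## 2. Local bandwidth selectors based on few linear statistics.

We observe

$$
dY(t)=f(t)\,dt+\sigma\,dW(t) \tag{2.1}
$$

on the circle of length one. Put $Y(u)=\int u\,dY$ for $u\in L_2$, and $\ell=\log(1/\sigma)$.

Let $U$ be an auxiliary random element independent of $Y$. We write $\hat f\in\mathscr E_N$ if, for every $t$,

$$
\hat f(t)=\Phi(t,U,y_1,\dots,y_N),\qquad y_n=Y(u_n),\qquad u_n=u_n(t,U,y_1,\dots,y_{n-1}),
$$

with measurable $\Phi$ and $u_n$. To make $Y(u_n)$ well defined, we let the filters $u_n$ range, for each $t$, over a subspace of $L_2$ of arbitrary finite dimension. They need not be localized near $t$. The data are fixed, so a new statistic brings no new observation. The number $N$ counts everything needed to compute one value $\hat f(t)$, including any tuning.

Let $K$ be a bounded kernel supported in $[-1/2,1/2]$, with integral one and vanishing moments of orders $1,\dots,\bar s-1$, where $\bar s\ge2$ is an integer. Put $L=\lceil2\log_2(1/\sigma)\rceil$. For $0\le j\le L$ let $\hat f_j(t)$ be the kernel estimate with bandwidth $2^{-j}$, and set

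$$
f_j=E\hat f_j,\qquad v_j=\sigma2^{j/2},\qquad Z_j=(\hat f_j-\hat f_{j-1})/v_j\quad(j\ge1).
$$

The argument $t$ will often be omitted. We put $\lambda=D_0\sqrt\ell$, where $D_0$ is a sufficiently large constant depending on $K$ and on the power $p'$ of the loss.

Unless stated otherwise, the parameters of the class and of the loss satisfy

$$
1\le p<p'<\infty,\qquad 1\le q\le\infty,\qquad 1/p<s<\bar s. \tag{2.2}
$$

We write

$$
\theta=\frac p{p'},\qquad s'=s-\frac1p+\frac1{p'},\qquad \nu=s-\frac1p+\frac12,\qquad \delta=\theta\Big(s+\frac12\Big)-\frac12 .
$$

Then $\nu>1/2$, and $\delta$ has the sign of $sp-(p'-p)/2$.

The selectors use two devices. Let $\varkappa=\lfloor2p'\rfloor+1$. Given weights $w_j\ge0$, a *probe* at level $J$ is

$$
T(J)=\max_{1\le i\le\varkappa}\Big|\sum_{J<j\le L}\gamma_{ij}w_jZ_j\Big|,
$$

where the $\gamma_{ij}$ are independent, uniform on $[-1,1]$ and drawn anew for each probe. A probe costs $\varkappa$ linear statistics.

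*Bisection* of an increasing list of levels starts with the bracket $J^-,J^+$ formed by its first and last entries. Each step probes a middle entry of the current bracket. This entry replaces $J^-$ if the probe exceeds a given threshold, and replaces $J^+$ otherwise. The search stops when no entry lies strictly inside the bracket.

Each of the following selectors returns a level $\hat J$, and the estimate is $\hat f(t)=\hat f_{\hat J}(t)$.

**Selector A** (for $\delta>0$). Put

$$
\varepsilon=\min(\delta,1)/4,\qquad j_0=\Big\lfloor\frac{\log_2(1/\sigma)}{s+1/2}\Big\rfloor,\qquad w_j=2^{-2\varepsilon(j-j_0)}.
$$

Compute $b=\log_2\max\{1,T(j_0)\}$. Bisect the integers from $j_0$ to $\min\{L,j_0+\lceil b/\varepsilon\rceil\}$ with threshold 1, making at most $n=\lceil\log_2(1/(\theta\varepsilon^2))\rceil$ steps. Return $\hat J=J^+$.

**Selector B** (for $\delta<0$). Put $\varepsilon=|\delta|/3$, and let $\bar j$ be the largest integer with $2^{-\bar j\nu}\ge\lambda\sigma$. Take $w_j=2^{-\varepsilon(\bar j-j)}$ for $j\le\bar j$ and $w_j=0$ otherwise. Form the list of levels $\bar j-d_i$, where

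$$
d_0=0,\qquad d_{i+1}=\min\{\bar j,\lfloor(1+\varepsilon)d_i\rfloor+1\}.
$$

It has $O(\log\ell)$ distinct entries. Let $n$ be the binary logarithm of their number, rounded up. Bisect the list with threshold $2\lambda\sum_jw_j$, and evaluate $Z_j$ for $\bar j-n<j\le\bar j$. Return the largest among $J^+$ and those of these $n$ levels for which $|Z_j|>2\lambda$.

**Selector C** (not depending on the class).

1. Bisect $-1,0,\dots,L$ with $w_j=1$ and threshold $2\lambda\sqrt L$.
2. Give mass one to each of $0,\dots,L$. Let $n$ be the least integer with $(L+1)(7/8)^n\le L^{-2p'-1}$, and repeat the following $n$ times. Take a median $J$ of the current masses and evaluate $S=\sum_{j>J}\gamma_jZ_j$ with new independent standard normal $\gamma_j$. If $|S|>4\lambda$, halve the masses of all $j\le J$. Otherwise halve those of all $j\ge J$.
3. Let $\mathscr J$ consist of $J^+$, the $n$ medians and $L$. Apply Lepski's rule to this short list:

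$$
\hat J=\min\{J\in\mathscr J:\ |\hat f_J-\hat f_{J'}|\le6\lambda v_{J'}\text{ for all }J'>J,\ J'\in\mathscr J\}.
$$

## 3. The number of statistics needed for minimaxity and ideal spatial adaptation.

Let $\omega(f,h)_p$ be the $L_p$-modulus of smoothness of order $\bar s$. The ball $B^s_{p,q}(M)$ consists of the continuous $f$ with

$$
\|f\|_{B^s_{p,q}}=\|f\|_p+\big\|\big(2^{js}\omega(f,2^{-j})_p\big)_{j\ge0}\big\|_{\ell_q}\le M.
$$

We consider the risks

$$
R(\hat f,s)=\sup_{f\in B^s_{p,q}(M)}\big(E_f\|\hat f-f\|_{p'}^{p'}\big)^{1/p'},\qquad R_N=\inf_{\hat f\in\mathscr E_N}R(\hat f,s).
$$

With $r=2s/(2s+1)$ and $r'=s'/\nu$, put

$$
\psi_\sigma=\begin{cases}\sigma^r,&\delta>0,\\ (\sigma\sqrt\ell)^{r'}\,\ell^{(1-p/q)_+/p'},&\delta=0,\\ (\sigma\sqrt\ell)^{r'},&\delta<0.\end{cases}
$$

No estimate has risk of smaller order than $\sigma^r$ for $\delta>0$, or than $(\sigma\sqrt\ell)^{r'}$ for $\delta\le0$ [see Donoho et al. (1995) and Lepski (2015)]. Thus $\psi_\sigma$ matches the minimax lower bound, apart from the last factor when $\delta=0$ and $q>p$. A direct calculation gives

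$$
r'-r=\frac{\delta}{\nu(1+p\nu)}. \tag{3.1}
$$

Below, $c$ and $C$ denote positive constants that do not depend on $\sigma$, $f$ or $t$. All statements are for sufficiently small $\sigma$.

**THEOREM 3.1.** *Assume (2.2). The bound $R(\hat f,s)\le C\psi_\sigma$ holds with $\hat f\in\mathscr E_N$ in each of the following cases.*

(i) *For $\delta>0$, with Selector A and $N\le C_1\log(2+1/\delta)$, where $C_1$ depends only on $p'$.*

(ii) *For $\delta=0$, with Selector C and $N\le C\log\ell$.*

(iii) *For $\delta<0$, with Selector B and $N\le C\log\log\ell$.*

The next result shows that these orders cannot be improved by any choice of filters or of $\Phi$.

**THEOREM 3.2.** *Assume (2.2).*

(i) *If $\delta>0$ and $4^N<(1-\theta)/(2\delta)$, then $R_N\ge\sigma^{r-c}$.*

(ii) *If $\delta=0$ and $N\le\frac14\log_2\ell$, then $R_N\ge\sigma^{r'}\exp(c\,4^{-N}\ell)$.*

(iii) *If $\delta<0$ and $N\le\log_2\log\ell-C$, then $R_N\ge\sigma^{r'}\exp(c\sqrt\ell)$.*

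*In (ii) and (iii) the constants do not depend on $N$.*

In (ii) and (iii) the ratio $R_N/\psi_\sigma$ exceeds every power of $\ell$. Allowing additional logarithmic factors in the risk therefore does not change the required order of $N$. By the two parts (i), the least sufficient $N$ is of order $\log(1/\delta)$ as $\delta\downarrow0$ with $p$ and $p'$ fixed.

We turn to unknown smoothness. Define

$$
\Delta_J(t)=\max_{J\le j\le L}|f_j(t)-f(t)|,\qquad \rho(t,f)=\min_{0\le J\le L}\{\Delta_J(t)+\lambda v_J\}.
$$

Rounding the bandwidth shows that $\rho^2$ is at most a constant times the quantity $r_{\rm adapt}$ in Theorem 3.3 of LMS.

**THEOREM 3.3.** *Selector C gives an estimate in $\mathscr E_N$, $N\le C\log\ell$, such that for all square integrable $f$ and all $t$,*

$$
E_f|\hat f(t)-f(t)|^{p'}\le C\rho(t,f)^{p'}. \tag{3.2}
$$

*Here $C$ depends only on $K$ and $p'$. Under (2.2), every estimate satisfying (3.2) has $R(\hat f,s)\le C(\sigma\sqrt\ell)^r$ if $\delta>0$, and $R(\hat f,s)\le C\psi_\sigma$ if $\delta\le0$.*

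**THEOREM 3.4.** *Let $1\le p,p'<\infty$, $1\le q\le\infty$ and $0<s_0<s_1<\bar s$. If $N\le\frac14\log_2\ell$, then for every $\hat f\in\mathscr E_N$ there is an $s\in[s_0,s_1]$ with*

$$
R(\hat f,s)\ge\sigma^{2s/(2s+1)}\exp(c\,4^{-N}\ell),
$$

*where $c$ does not depend on $N$ or $\hat f$.*

Apply this to an interval on which (2.2) holds and $\delta>0$. It follows that order $\log\ell$ statistics are necessary for adaptation to $s$, and hence for (3.2), even if a power of $\ell$ may be lost.

All lower bounds rest on the following pointwise result. It says that $N$ statistics cannot resolve every one of $2^N$ well separated levels.

**PROPOSITION 3.5.** *Let $N\ge1$ and $m=2^N$. Let integers $j_1<\dots<j_m$ and numbers $b_1,\dots,b_m\ge0$ satisfy*

$$
(j_{l+1}-j_l)/2\ge6m+b_l+\dots+b_m,\qquad l<m. \tag{3.3}
$$

*There are numbers $\tau_{kl}\ge0$, $l\le k\le m$, depending only on $b_1,\dots,b_m$, with*

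$$
\tau_{kk}=2^{b_k},\qquad \sum_{l<k}\tau_{kl}2^{j_l/2}\le\tfrac14\,2^{j_k/2}, \tag{3.4}
$$

*for which the following holds. Fix $t$. Let $g_1,\dots,g_m$ be independent centered Gaussian elements of a finite-dimensional space of continuous functions, independent of $(W,U)$, such that*

$$
\operatorname{Var}\langle u,g_l\rangle\le\|u\|_2^2\ \text{ for all }u,\qquad \tfrac12\,2^{j_l/2}\le\operatorname{sd}g_l(t)\le2^{j_l/2}. \tag{3.5}
$$

*Put $F_k=\sigma\sum_{l\le k}\tau_{kl}g_l$ and $a_k=\sigma2^{b_k+j_k/2}$. Then for every $\hat f\in\mathscr E_N$ there is a $k$ such that, when the signal is $F_k$,*

$$
P\{|\hat f(t)-F_k(t)|>a_k/16\}\ge2^{-m-1}.
$$

## 4. Some special cases.

For quadratic loss, (2.2) forces $\delta>1/4$. Selector A then has $\varkappa=5$ and $n\le9$. Hence 51 linear statistics per point give the minimax rate over any known class with $1\le p<2$ and $s>1/p$, however small $\sigma$ is. We have not optimized this number, and we claim no computational gain at ordinary sample sizes.

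For $s=2$ and $p=1$, a bounded number suffices when $p'<5$. Order $\log\ell$ is needed when $p'=5$, and order $\log\log\ell$ when $p'>5$.

The asymmetry has an informal explanation. For $\delta>0$, a coefficient $i$ levels beyond $j_0$ matters only if it exceeds the noise by a factor exponential in $i$. Its size therefore bounds its distance from $j_0$, and one probe gives a bracket of the right length. For $\delta<0$, a level must be found to within a fraction of its distance from $\bar j$, which leaves order $\log\ell$ different answers. For $\delta=0$ there is no such tolerance.

## 5. Proofs.

We first prove the proposition and the lower bounds, and then analyze the selectors.

**PROOF OF PROPOSITION 3.5.** We may assume that $u_1,\dots,u_N$ are linearly independent, since a redundant filter can be replaced by a new one. Put $E_n=\operatorname{span}(u_1,\dots,u_n)$. For a positive definite quadratic form $Q$, let $P_Q$ denote the law under which $Y$ is centered Gaussian with $\operatorname{Var}Y(u)=Q(u)$.

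Given $(U,y_1,\dots,y_n)$, the next filter is fixed. By induction, Gaussian conditioning on these variables is the same as if the filters had been prescribed [compare Traub, Wasilkowski and Woźniakowski (1988)]. In particular, given $U$, the density of $(y_1,\dots,y_n)$ at a point $y$ is the centered normal density whose covariance is the $Q$-Gram matrix of the filters chosen along $y$. Comparing determinants and exponents, we obtain for these densities

$$
p_{Q'}(y)\ge2^{-n/2}p_Q(y)\quad\text{whenever }Q\le Q'\le2Q\text{ on }E_n. \tag{5.1}
$$

*A tree of quadratic forms.* Put $Q_0(u)=\sigma^2\|u\|_2^2$ and $S_l(u)=\sigma^2\operatorname{Var}\langle u,g_l\rangle$, so that $S_l\le Q_0$. The numbers $c_i=2^{-i}72^{2^i-1}$ satisfy $c_0=1$ and $c_{i+1}=36\cdot2^ic_i^2$. Halve $\{1,\dots,m\}$ repeatedly, and for a resulting block $I$ of size $2^i$ put

$$
V_I=c_i\sum_{l\in I}\Big(\prod_{n\in I,\ n\ge l}4^{b_n}\Big)S_l .
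$$

For the whole index set let $Q_I=Q_0$. If $I$ has lower half $I'$ and upper half $I''$, each of size $2^i$, put $\Pi=\prod_{n\in I''}4^{b_n}$ and

$$
Q_{I'}=Q_I,\qquad Q_{I''}=Q_I+36\cdot2^ic_i\Pi\,V_{I'}.
$$

The added term is exactly the part of $V_I$ with $l\in I'$. Therefore each half $H$ of $I$ satisfies

$$
Q_I\le Q_H\le Q_I+V_I,\qquad 6V_H\le V_I. \tag{5.2}
$$

Moreover, for every $u$ there is a half $H$ with

$$
6V_H(u)\le Q_H(u). \tag{5.3}
$$

Indeed, if (5.3) fails for $I'$, then $Q_0(u)<6V_{I'}(u)$, and so

$$
6V_{I''}(u)\le6\cdot2^ic_i\Pi\,Q_0(u)\le Q_{I''}(u).
$$

On the path to a singleton $\{k\}$, each $S_l$ with $l<k$ is added exactly once. We define $\tau_{kl}$ through the resulting coefficients:

$$
Q_{\{k\}}+V_{\{k\}}=Q_0+\sum_{l\le k}\tau_{kl}^2S_l .
$$

This is the variance form of $Y$ when the signal is $F_k$. We have $\tau_{kk}=2^{b_k}$ and $\tau_{kl}\le9^m2^{b_l+\dots+b_m}$. By (3.3), $\tau_{kl}2^{j_l/2}\le4^{-m}2^{j_k/2}$ for $l<k$, which gives (3.4).

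*The effect of one statistic.* Let $A_n(I)$ be the event that $V_I\le Q_I$ on $E_n$. We claim that

$$
A_n(I)\subset A_{n+1}(I')\cup A_{n+1}(I''). \tag{5.4}
$$

Choose $H$ so that (5.3) holds on the line in $E_{n+1}$ that is $Q_I$-orthogonal to $E_n$. Write $x\in E_{n+1}$ as $e+u$, with $e\in E_n$ and $u$ on this line. Put $V'=Q_H-Q_I$, so that $0\le V'\le V_I$. On $A_n(I)$,

$$
Q_H(x)=Q_I(e)+Q_I(u)+V'(x),\qquad V'(u)\le2V'(x)+2Q_I(e).
$$

Hence $Q_I(e)\le Q_H(x)$ and $Q_H(u)\le2Q_H(x)$. By (5.2) and (5.3),

$$
V_H(x)\le2V_H(e)+2V_H(u)\le\tfrac13Q_I(e)+\tfrac13Q_H(u)\le Q_H(x).
$$

This proves (5.4).

For one of the halves $H$, the event $A_n(I)\cap A_{n+1}(H)$ thus has at least half the $P_{Q_I}$-probability of $A_n(I)$. This event is determined by $(U,y_1,\dots,y_n)$, and on it $Q_I\le Q_H\le2Q_I$ on $E_n$. By (5.1),

$$
P_{Q_H}(A_{n+1}(H))\ge2^{-1-n/2}P_{Q_I}(A_n(I)).
$$

Start with $n=0$ and the whole index set. After $N$ steps we reach a singleton $\{k\}$. Apply (5.1) once more to pass from $Q_{\{k\}}$ to $Q_{\{k\}}+V_{\{k\}}$. When the signal is $F_k$, we get

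$$
P(A_N(\{k\}))\ge2^{-N-N(N+1)/4}\ge2^{-m}. \tag{5.5}
$$

*The remaining uncertainty.* Given $(U,y_1,\dots,y_N)$, the variable $F_k(t)$ is normal. Its standard deviation is the minimum of $\operatorname{sd}\{F_k(t)-Y(u)\}$ over $u\in E_N$, with $u$ treated as fixed. Put $F''=\sigma\tau_{kk}g_k$ and $F'=F_k-F''$. Then $F_k(t)-Y(u)$ is the sum of the independent variables

$$
F''(t)-\langle u,F''\rangle\quad\text{and}\quad F'(t)-\langle u,F'\rangle-\sigma\!\int u\,dW.
$$

By (3.4) and (3.5), their standard deviations are at least $a_k/2-V_{\{k\}}(u)^{1/2}$ and $Q_{\{k\}}(u)^{1/2}-a_k/4$. On $A_N(\{k\})$ these two bounds add up to at least $a_k/4$. The conditional standard deviation is then at least $a_k/8$, so the error exceeds $a_k/16$ with conditional probability at least $1/2$. Together with (5.5), this proves the proposition. □

For the applications fix a smooth $\phi$ with $0\le\phi\le1$, equal to one on $[0,1]$ and supported in $[-1/2,3/2]$. For a cell $D=[i2^{-j},(i+1)2^{-j})$ of level $j\ge1$, put $\phi_D(x)=\frac12\,2^{j/2}\phi(2^jx-i)$ on the circle. The supports at one level overlap at most twice. Hence $\sum_D\langle u,\phi_D\rangle^2\le\|u\|_2^2$, and

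$$
\omega\Big(\sum_Dz_D\phi_D,h\Big)_p\le C\min\{1,(2^jh)^{\bar s}\}\,2^{j(1/2-1/p)}\|z\|_{\ell_p}.
$$

It follows that, uniformly for $s$ in compact subsets of $(0,\bar s)$,

$$
\Big\|\sum_Dz_D\phi_D\Big\|_{B^s_{p,q}}\le C2^{j\nu}\|z\|_{\ell_p}. \tag{5.6}
$$

**PROOF OF THEOREM 3.2.** Let $m=2^N$, $j^*=\lfloor\nu^{-1}\log_2(1/\sigma)\rfloor$ and $j_k=j^*-d_k$, with integers $d_1>\dots>d_m$ to be chosen. Suppose that (3.3) holds and that, for a small constant $\eta\in(0,1)$,

$$
(1+p\nu)d_1\le j^*,\qquad n_k:=\big(\eta\,4^{-m}2^{\nu d_k-b_k}\big)^p\ge1\quad\text{for all }k. \tag{5.7}
$$

We will show that

$$
R_N\ge c\,8^{-m}\sigma^{r'}\min_k2^{(1-\theta)b_k+\delta d_k}. \tag{5.8}
$$

We first deduce the theorem. For $\delta\ge0$ and $m\le\ell^{1/4}$ take

$$
d=\Big\lfloor\frac{j^*}{(1+p\nu)m}\Big\rfloor,\qquad d_k=(m+1-k)d,\qquad b_k=b=\frac d{2m}-6.
$$

Then (3.3) holds. So does (5.7), because $\nu d_k-b\ge d/4\ge c\ell^{3/4}$. Furthermore,

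$$
b=\frac{\log_2(1/\sigma)}{2\nu(1+p\nu)m^2}-O(1).
$$

Since $m=o(\ell/m^2)$, (5.8) gives (ii). For fixed $N$, (5.8) and (3.1) give $R_N\ge c\sigma^x$ with

$$
x=r+\frac{\delta-(1-\theta)/(2m^2)}{\nu(1+p\nu)}.
$$

This proves (i).

Let $\delta<0$. Because $(1-\theta)/2+\delta=\theta s>0$, there is a $\beta\in(0,1/2)$ with $(1-\theta)\beta+\delta>0$. Choose an integer $\Lambda\ge2$ with $(1-1/\Lambda)^2>2\beta$, and put

$$
d_k=\Lambda^{m-k}\lceil\sqrt\ell\,\rceil,\qquad b_k=\beta d_k.
$$

If the constant $C$ in (iii) is large enough, then $\Lambda^m\le\ell^{1/3}$. We have $b_l+\dots+b_m\le\beta d_l/(1-1/\Lambda)$, $d_1=o(\ell)$ and $m=o(d_m)$. Thus (3.3) and (5.7) hold, and (5.8) gives (iii).

**PROOF OF (5.8).** We construct a prior. For each $k$, declare each cell of level $j_k$ active with probability $\pi_k=n_k2^{-j_k}$, all choices being independent. By (5.7), $n_k\le4^{-m}2^{j_1}$, and so $\pi_k\le4^{-m}$. An active cell $D$ of level $j_k$ contributes

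$$
\sigma\sum_{l\le k}\tau_{kl}\,\zeta_{D,l}\,\phi_{D^{(l)}}
$$

to $f$. Here $D^{(l)}\supset D$ is the cell of level $j_l$, and the $\zeta_{D,l}$ are independent standard normal variables.

Fix $t$, and let $D_k$ be the cell of level $j_k$ containing $t$. Let $f^\circ$ be the sum of the contributions of all cells other than $D_1,\dots,D_m$. With probability at least $\pi_k/2$, the only active cell among $D_1,\dots,D_m$ is $D_k$. Conditionally on this event, $f=f^\circ+F_k$, where $F_k$ is formed with $g_l=\zeta_l\phi_{D_l}$. These $g_l$ satisfy (3.5). The function $f^\circ$ is independent of $F_k$, and its law does not depend on $k$.

A procedure that observes the signal $F_k$ alone can simulate $f^\circ$ as part of $U$. It can add $\langle u_n,f^\circ\rangle$ to each statistic, run $\hat f$ and subtract $f^\circ(t)$. Proposition 3.5 therefore gives a $k$ for which

$$
|\hat f(t)-f(t)|>a_k/16\quad\text{with conditional probability at least }2^{-m-1}. \tag{5.9}
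$$

Next we bound the norm of $f$. For $l\le i$, the number of active cells of level $j_i$ inside a given cell of level $j_l$ is binomial with mean $n_i2^{-j_l}\le1$. Its moment of order $p/2$ is at most $C$ times this mean. Hence the sum of the corresponding $\zeta_{D,l}$ has absolute $p$th moment at most $Cn_i2^{-j_l}$. By (5.6), (3.4) and $\nu>1/2$,

$$
E\|f^\circ\|_{B^s_{p,q}}\le C\sigma\sum_in_i^{1/p}\sum_{l\le i}\tau_{il}2^{j_l\nu}\le C\sigma\sum_in_i^{1/p}2^{b_i+j_i\nu}\le C\eta\,m4^{-m}.
$$

The same bound holds for $F_k$, since $n_k\ge1$. For small $\eta$, Markov's inequality shows that $f\notin B^s_{p,q}(M)$ has conditional probability at most $2^{-m-2}$. With (5.9) we obtain, for every $t$,

$$
E\,|\hat f(t)-f(t)|^{p'}\,\mathbb I\{f\in B^s_{p,q}(M)\}\ge c\,2^{-m}\min_k\pi_ka_k^{p'}.
$$

The integral of the left-hand side over $t$ is at most $R(\hat f,s)^{p'}$. Finally, the identity

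$$
\delta=\theta\nu+1/p'-1/2 \tag{5.10}
$$

gives

$$
\pi_k^{1/p'}a_k=(\eta4^{-m})^\theta\,\sigma2^{j^*(1/2-1/p')}\,2^{(1-\theta)b_k+\delta d_k},
$$

and $\sigma2^{j^*(1/2-1/p')}$ is of order $\sigma^{r'}$. □

**PROOF OF THEOREM 3.4.** Let $m=2^N$. For a small constant $\eta'>0$ take

$$
d=\lfloor\eta'\ell/m\rfloor,\qquad j_k=\Big\lceil\frac{\log_2(1/\sigma)}{s_1+1/2}\Big\rceil+(k-1)d,\qquad b_k=b=\frac d{2m}-6.
$$

Then (3.3) holds. For a small constant $\eta>0$ define $s^{(k)}$ by

$$
\sigma2^{b+j_k(s^{(k)}+1/2)}=\eta4^{-m}.
$$

If $\eta'$ is small enough, all $s^{(k)}$ lie in $[s_0,s_1]$. Let $g_l=\sum_D\zeta_D\phi_D$, summed over all cells of level $j_l$, with independent standard normal $\zeta_D$. Then (3.5) holds at every $t$. By (5.6) and (3.4), the expected norm of $F_k$ in $B^{s^{(k)}}_{p,q}$ is at most $C\eta4^{-m}$. So $F_k$ lies outside the ball of radius $M$ with probability at most $2^{-m-2}$.

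Write $E_k$ for expectation when the signal is $F_k$. Proposition 3.5 gives, for every $t$,

$$
\sum_ka_k^{-p'}E_k|\hat f(t)-F_k(t)|^{p'}\,\mathbb I\{F_k\in B^{s^{(k)}}_{p,q}(M)\}\ge c\,2^{-m}.
$$

After integration over $t$, some $s=s^{(k)}$ satisfies

$$
R(\hat f,s)\ge c\,4^{-m}a_k\ge c\,16^{-m}(\sigma2^b)^{2s/(2s+1)}.
$$

Since $b\ge c\ell/m^2$ and $m=o(\ell/m^2)$, the theorem follows. □

The upper bounds use three facts. The first concerns the bias. The moment conditions imply $\|f_j-f\|_p\le C\omega(f,2^{-j})_p$, and $B^s_{p,q}$ embeds in $B^{s'}_{p',\infty}$ [see DeVore and Lorentz (1993) and Triebel (1992)]. Hence, on $B^s_{p,q}(M)$,

$$
\big\|(2^{js}\|f_j-f\|_p)_j\big\|_{\ell_q}\le C,\qquad \|f_j-f\|_{p'}\le C2^{-js'}. \tag{5.11}
$$

In particular $\|f_L-f\|_{p'}\le C\sigma^{2s'}\le C\psi_\sigma$, by (3.1) and $r'<2s'$.

The second concerns the noise. Put $\mu_j=EZ_j$, $\xi_j=Z_j-\mu_j$ and $\xi_0=(\hat f_0-f_0)/v_0$. The variable $\xi_j$ is the integral against $dW$ of a function with supremum at most $C2^{j/2}$ and $L_1$-norm at most $C2^{-j/2}$. Thus $|E\xi_i\xi_j|\le C2^{-|i-j|/2}$, and the covariance matrix has bounded operator norm. So $\sum\xi_j^2$ is stochastically smaller than $C\chi^2_{L+1}$. Since $L\le C\ell$, a large $D_0$ ensures that

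$$
\Omega=\Big\{\sum_{j=0}^L\xi_j^2\le\lambda^2\Big\}\quad\text{satisfies}\quad P(\Omega^c)\le\sigma^{4p'}. \tag{5.12}
$$

On $\Omega$ we have $|\hat f_J-f_J|=|\sum_{j\le J}v_j\xi_j|\le2\lambda v_J$ for all $J$.

The third concerns the probes. Suppose that at most $n$ are made, and let $G\ge1$ be the least number such that each satisfies

$$
G^{-1}\max_{j>J}w_j|Z_j|\le T(J)\le\sum_{j>J}w_j|Z_j|. \tag{5.13}
$$

In one of the sums defining a probe, condition on everything except the multiplier of the largest term. This shows that the sum is smaller in modulus than $x^{-1}\max_{j>J}w_j|Z_j|$ with probability at most $1/x$. Hence $P(G>x\mid Y)\le nx^{-\varkappa}$ for $x\ge1$, and

$$
E(G^{2p'}\mid Y)\le Cn. \tag{5.14}
$$

**PROOF OF THEOREM 3.3.** Each of the three steps of Selector C uses $O(\log L)$ statistics. Put

$$
\Theta(J)=\Big(\sum_{J<j\le L}Z_j^2\Big)^{1/2},\qquad J^\circ=\min\{J\ge0:\Theta(J)\le2\lambda\}.
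$$

For $x\ge2$ call a level $J$ *$x$-good* if $0\le J\le J^\circ$ and $\Theta(J)\le x\lambda$. We claim that on $\Omega$ such a level satisfies

$$
\Delta_J+\lambda v_J\le Cx\rho. \tag{5.15}
$$

Let $J^*$ attain the minimum defining $\rho$. If $J\le J^*$, then $\lambda v_J\le\rho$ and

$$
\Delta_J\le\Delta_{J^*}+\sum_{J<j\le J^*}v_j|\mu_j|\le\rho+C(x+1)\lambda v_{J^*}\le Cx\rho.
$$

If $J>J^*$, then $\Delta_J\le\rho$, and $v_j|\mu_j|\le2\rho$ for $j\ge J$. Since $\Theta(J-1)>2\lambda$, we get $\lambda<(\sum_{j\ge J}\mu_j^2)^{1/2}\le C\rho/v_J$. This proves (5.15).

We now condition on $Y$ and show that $\mathscr J$ contains a good level. In step 1, a probe above the threshold implies $\Theta(J)>2\lambda$, by (5.13). Thus $J^+=J^-+1\le J^\circ$. Also $\Theta(J^+)\le2GL\lambda$. So $J^+$ is $2GL$-good.

In step 2, consider a median $J$ that is not 24-good. There are two cases.

- If $J>J^\circ$, then $\Theta(J)\le2\lambda$, and the mass of $J^\circ$ is halved only if $|S|>4\lambda$.
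- If $J<J^\circ$, then $\Theta(J)>24\lambda$, and that mass is halved only if $|S|\le4\lambda$.

Since $S$ is centered normal with standard deviation $\Theta(J)$, the probability is at most $1/6$ in both cases. The number $H$ of such halvings therefore satisfies $E(2^H\mid Y)\le(7/6)^n$. Every repetition multiplies the total mass by at most $3/4$. If no median is 24-good, then $2^{-H}\le(L+1)(3/4)^n$. By Markov's inequality this has probability at most $(L+1)(7/8)^n\le L^{-2p'-1}$.

Put $x=24$ if some median is 24-good, and $x=2GL$ otherwise. Then $\mathscr J$ contains an $x$-good level. By (5.14) and the Cauchy–Schwarz inequality,

$$
E(x^{p'}\mid Y)\le C. \tag{5.16}
$$

For step 3 put $e=\min_{J\in\mathscr J}(\Delta_J+\lambda v_J)$, and let $J_1$ be the largest element of $\mathscr J$ with $\lambda v_{J_1}\le e$. Since $\Delta_J$ is nonincreasing, $\Delta_{J_1}\le e$. On $\Omega$ we have $|\hat f_{J_1}-f|\le3e$. For larger $J'\in\mathscr J$,

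$$
|\hat f_{J_1}-\hat f_{J'}|\le4e+2\lambda v_{J'}\le6\lambda v_{J'}.
$$

Hence $\hat J\le J_1$, and $|\hat f-f|\le9e\le Cx\rho$ on $\Omega$.

On $\Omega^c$ we use $L\in\mathscr J$, which gives $|\hat f-f|\le6\lambda v_L+|\hat f_L-f_L|+\rho$. Here $v_L\le2$ and $\rho\ge\lambda\sigma$. Now (3.2) follows from (5.16), (5.12) and the Cauchy–Schwarz inequality.

It remains to integrate (3.2), which we do as in LMS. Taking the first $J$ with $\Delta_J\le\lambda v_J$, or $J=L$ if there is none, we find

$$
\rho\le C\Big\{\lambda\sigma+\Delta_L+\max_j\min(\Delta_j,\lambda v_j)\Big\}.
$$

By (5.11), the sequence $e_j=2^{js}\|\Delta_j\|_p$ is bounded in $\ell_q$, and

$$
\int\min(\Delta_j,\lambda v_j)^{p'}\le C\min\big\{(\lambda v_j)^{p'},\ (\lambda\sigma)^{p'-p}2^{-jp'\delta}e_j^p,\ 2^{-js'p'}\big\}.
$$

For $\delta>0$, sum the first bound over the $j$ with $2^{-j(s+1/2)}\ge\lambda\sigma$ and the second over the rest. This gives $C(\lambda\sigma)^{rp'}$. For $\delta<0$, sum the second over $j\le\bar j$ and the third over the rest. This gives $C(\lambda\sigma)^{r'p'}$. For $\delta=0$, use the second throughout, together with $p'-p=r'p'$ and $\sum e_j^p\le CL^{(1-p/q)_+}$. □

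**PROOF OF THEOREM 3.1.** Part (ii) is contained in Theorem 3.3.

*Part (i).* The estimate uses at most $\varkappa(n+1)+1$ statistics. Since $\theta\ge1/p'$, this is at most $C_1\log(2+1/\delta)$.

We have $v_{j_0}\le\sigma^r$, and (5.11) gives $\|\mu_{j_0+i}\|_p\le C2^{-i(s+1/2)}$. Put $\alpha=(1+4\varepsilon)/(2\theta)$, so that $\alpha<s+1/2$. With sums over $1\le i\le L-j_0$, define

$$
A=1+\sum_i2^{\alpha i}|\mu_{j_0+i}|,\qquad X=1+\frac{|\hat f_{j_0}-f_{j_0}|}{v_{j_0}}+\sum_i2^{-\varepsilon i}|\xi_{j_0+i}|.
$$

The function $A$ is deterministic, with $\|A\|_p\le C$. Every moment of $X$ is bounded uniformly in $t$ and $\sigma$.

Write $i^\pm=J^\pm-j_0$. By (5.13), $2^b\le X+A\le2XA$. If $i^->0$, the probe at $J^-$ exceeded one, so $1<2^{-\varepsilon i^-}X+2^{-\alpha i^-}A$. In all cases,

$$
2^{i^-}\le(2X)^{1/\varepsilon}(2A)^{1/\alpha}.
$$

The choice of $n$ gives $i^+\le i^-+\theta\varepsilon b+2$. Since $\varepsilon\le1/4$,

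$$
\Big(\frac12+\varepsilon\Big)\Big(\frac1\alpha+\theta\varepsilon\Big)\le\theta\,\frac{(1+2\varepsilon)(1+\varepsilon)}{1+4\varepsilon}\le\theta.
$$

Consequently

$$
|\hat f_{\hat J}-f_{\hat J}|\le v_{j_0}X\,2^{(1/2+\varepsilon)i^+}\le C\sigma^rX^CA^\theta, \tag{5.17}
$$

and $\|A^\theta\|_{p'}=\|A\|_p^\theta\le C$.

For the bias let $i^+<i\le L-j_0$. If $J^+$ was probed during the bisection, then $|Z_{j_0+i}|\le G2^{2\varepsilon i}$. Otherwise $i>b/\varepsilon$, and the initial probe gives $|Z_{j_0+i}|\le G2^{b+2\varepsilon i}\le G2^{3\varepsilon i}$. In both cases $|\mu_{j_0+i}|\le(G+X)2^{3\varepsilon i}$. Therefore

$$
|f_{\hat J}-f_L|\le\sigma^r(G+X)\sum_i2^{(1/2+3\varepsilon)i}|\mu_{j_0+i}|^\theta. \tag{5.18}
$$

The $i$th term of the sum has $L_{p'}$-norm at most $C2^{(3\varepsilon-\delta)i}$, and $3\varepsilon<\delta$. Part (i) follows from (5.17), (5.18), (5.14) and the bound for $f_L-f$.

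*Part (iii).* The estimate uses at most $(\varkappa+1)n+1\le C\log\log\ell$ statistics. Put

$$
\Psi=\sum_{j=1}^{\bar j}2^{2\varepsilon(\bar j-j)}v_j\lambda^{1-\theta}|\mu_j|^\theta .
$$

By (5.11), (5.10) and $2\varepsilon<|\delta|$,

$$
\|\Psi\|_{p'}\le C(\lambda\sigma)^{1-\theta}\sum_{j\le\bar j}2^{2\varepsilon(\bar j-j)+|\delta|j}\le C(\lambda\sigma)^{1-\theta}2^{|\delta|\bar j}\le C\psi_\sigma.
$$

Also $\|f_{\bar j}-f\|_{p'}\le C2^{-\bar js'}\le C\psi_\sigma$.

We show that on $\Omega$,

$$
\lambda v_{\hat J}\le C(\Psi+\psi_\sigma). \tag{5.19}
$$

If $\hat J>J^+$, then $|\mu_{\hat J}|>\lambda$, and (5.19) is immediate. Let $\hat J=J^+$. The construction of the list gives $J^+-J^-\le\varepsilon(\bar j-J^+)+1$.

If $J^->0$, its probe exceeded the threshold. By (5.13), some $j\in(J^-,\bar j]$ has $|Z_j|>2\lambda$, and hence $|\mu_j|>\lambda$. For this $j$ we have $J^+-j\le\varepsilon(\bar j-j)$, so $\lambda v_{J^+}\le\Psi$.

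If $J^-=0$, then $J^+\le\varepsilon\bar j+1$. Since $\varepsilon<1/2-1/p'$ by (5.10), we get $\lambda v_{J^+}\le C\lambda\sigma2^{\bar j(1/2-1/p')}\le C\psi_\sigma$. This proves (5.19).

Now let $\hat J<j\le\bar j$. If $\bar j-j<n$, then $|Z_j|\le2\lambda$. Otherwise the probe at $J^+$ gives $|Z_j|\le CG\lambda2^{\varepsilon(\bar j-j)}$. In both cases,

$$
|Z_j|\le CG'\lambda2^{2\varepsilon(\bar j-j)},\qquad G'=1+2^{-\varepsilon n}G, \tag{5.20}
$$

and $E(G'^{\,2p'}\mid Y)\le C$ by (5.14). On $\Omega$ the bound (5.20) also holds for $|\mu_j|$, so $|f_{\hat J}-f_{\bar j}|\le CG'\Psi$. Together with (5.19), this yields

$$
|\hat f-f_{\bar j}|\le C(G'\Psi+\psi_\sigma)\quad\text{on }\Omega.
$$

On $\Omega^c$, (5.20) and $2\varepsilon<1/2$ give $|\hat f-f_{\bar j}|\le CG'\lambda v_{\bar j}+|\hat f_{\bar j}-f_{\bar j}|$. By (5.12), this event contributes at most $C(\lambda\sigma^2)^{p'}$ to the $p'$th moment. Integration over $t$ completes the proof. □
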